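# Coordination with a Selfish, Unobserved Agent: The Case of State-Independent Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agent 1 knows an i.i.d. state sequence in advance and signals to Agent 2 over a noisy channel, which is selected at each stage by Agent 2's own action. Larrousse, Lasaulce and Wigger determined the distributions that two cooperating agents can implement. This paper asks which of them survive when Agent 2 maximizes its own payoff and Agent 1, which commits to a randomized strategy, observes nothing about Agent 2. We assume that the channel does not depend on the state and that the payoffs do not depend on Agent 1's action.

Three single-letter conditions are necessary: the information constraint, individual rationality, and the unprofitability of those deviations after which Agent 2 can simulate the output it would otherwise have seen. They are sufficient when the channels share a capacity-achieving input and satisfy a regularity condition, which holds for instance when a single action has the largest capacity. In that case a return link from Agent 2 to Agent 1 adds nothing. In an example, Agent 2 is induced to spend almost half of its time on an action that is both strictly dominated and the noisiest available. Counterexamples show that neither regularity nor state-independence can be dropped.

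## I. Introduction

A coordination scheme for a distributed network is useful only if the agents are willing to follow it. The theory of repeated games obtains this willingness from monitoring: an agent is watched, or asked to report, and is punished when the evidence is bad. This paper identifies a class of two-agent networks in which coding can replace the reports.

The setting is that of Larrousse, Lasaulce and Wigger [1]. At stage $t\in\{1,\dots,T\}$ the state is $X_{0,t}$ and the agents take actions $X_{1,t}$ and $X_{2,t}$. The states are i.i.d. with law $\rho_0$, and Agent 1 knows all of them in advance. Agent 2 learns only, after each stage, the output $Y_t$ of a memoryless channel $\Gamma(y|x_0,x_1,x_2)$. All alphabets are finite.

In [1] each agent has its own payoff function $\omega_k$, but only feasibility is studied. Suppose instead that Agent 1 commits to a strategy and Agent 2 best-responds. Since Agent 1 cannot react, one might expect Agent 2 to maximize its payoff stage by stage. However, in the model of [1], Agent 2's action is itself a channel input, so it affects what Agent 2 can learn about later advice. We ask how much obedience a code can extract from this fact. We treat the case
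$$\Gamma(y|x_0,x_1,x_2)=W_{x_2}(y|x_1),\qquad \omega_k=\omega_k(x_0,x_2).\tag{1}$$

The cooperative problem goes back to Gossner, Hernández and Neyman [2]. Le Treust and Tomala [3], [4] studied a strategic receiver behind a noisy channel, and showed that a committed sender faces a persuasion problem with a capacity constraint. Their receiver does not influence the channel, so each of its actions must be optimal for its beliefs. The same myopia arises in Jain's recent model of cheap talk without feedback [5]. Deviations that are deterred unless the deviator can simulate its expected signal appear in the work of Lehrer [6], Renault and Tomala [7], and Rahman [8]. Those constructions require the tested player to answer questions, and someone to react to the answers.

We obtain an incentive constraint of the latter kind with no answers and no reaction. For regular families of channels with a common capacity-achieving input, this costs no rate, and the characterization is exact.

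Agent 1 hides the key to its later advice behind one lock for each report that Agent 2 could have made. Only statistically plausible reports have the key behind their lock. Opening one lock takes a small fraction of Agent 2's actions, while opening many is incompatible with earning more than the obedient payoff.

Several ingredients are borrowed. The duality that yields the statistical test follows Rahman [8]. Releasing a secret only against a plausible channel output is the idea of Ishai, Korb, Lou and Sahai [9], who use obfuscation against a computationally bounded eavesdropper. Here Agent 2 is unbounded, and its attempts are limited by its payoff. Each lock is a one-way secret-key agreement [10]. That a short key can spoil a reconstruction was observed by Schieler and Cuff [11].

## II. Problem Formulation and Main Results

A strategy $\sigma$ of Agent 1 is a conditional law of $X_1^T$ given $X_0^T$. A strategy $\tau$ of Agent 2 sets $X_{2,t}=\tau_t(Y^{t-1},\Xi)$, where $\Xi$ is private randomness. Agent 2 knows $\sigma$. As in [1], it observes nothing but the channel outputs; in particular it does not observe its payoffs. Write $\overline\omega_k(\sigma,\tau)$ for the expected average payoff of Agent $k$. Throughout, $Q(x_0,x_2)$ has first marginal $\rho_0$, its second marginal is written $Q(a)$, and logarithms are binary.

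**Definition 1 (Enforceability).** $Q$ is *enforceable* if, for every $\epsilon>0$ and all large $T$, there are $\sigma,\tau$ such that
$$\Big|\frac1T\sum_{t=1}^T P_{X_{0,t}X_{2,t}}(x_0,x_2)-Q(x_0,x_2)\Big|\le\epsilon\quad\text{for all }x_0,x_2,\tag{2}$$
and $\overline\omega_2(\sigma,\tau')\le\overline\omega_2(\sigma,\tau)+\epsilon$ for all $\tau'$. It is *strongly enforceable* if, for every $\epsilon>0$ and all large $T$, there is a $\sigma$ for which every exact best response $\tau$ satisfies (2).

Two comparisons of channels are needed. A distribution $d$ on $\mathcal X_2$ *simulates* an action $a$ if there are stochastic matrices $\Phi_b$ on $\mathcal Y$ with
$$W_a=\sum_b d(b)\,W_b\Phi_b .$$
Let $\mathcal D_a$ be the set of such $d$. It is a polytope, because the condition is linear in the variables $d(b)$ and $d(b)\Phi_b$.

Let $Y_b$ denote the output of $W_b$ on input $X_1$. An action $b$ is *least noisy* if $I(V;Y_b)\ge I(V;Y_a)$ for every $a$ and every law of a finite pair $(V,X_1)$. The set $\mathcal N$ of least noisy actions may be empty.

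**Definition 2 (Regularity).** The family $(W_a)$ is *regular* if $|\mathcal N|\le1$, or if every action in $\mathcal N$ simulates every action.

A least noisy action has the largest capacity. Hence the family is regular whenever only one action attains the largest capacity. Every family of binary symmetric channels (BSCs) is regular, and so is every family of binary erasure channels (BECs).

Let $C_a$ be the capacity of $W_a$, and set
$$\overline C(Q)=\sum_aQ(a)C_a,\qquad \underline C(Q)=\max_{P}\sum_aQ(a)I(P,W_a).$$

**Theorem 1 (Characterization).** *Assume (1), and let $(W_a)$ be a regular family with a common capacity-achieving input distribution. Then $Q$ is enforceable if and only if*
$$I_Q(X_0;X_2)\le\overline C(Q),\tag{3}$$
$$\mathbb E_Q[\omega_2(X_0,X_2)]\ge\max_b\mathbb E[\omega_2(X_0,b)],\tag{4}$$
*and, for all $a\in\mathcal X_2$ and $d\in\mathcal D_a$,*
$$\sum_{x_0}Q(x_0,a)\,\omega_2(x_0,a)\ge\sum_{x_0,b}Q(x_0,a)\,d(b)\,\omega_2(x_0,b).\tag{5}$$

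*Proof.* Here $\underline C=\overline C$, so this follows from the next theorem. ∎

**Theorem 2 (General families).** *Assume (1).*

*(a) Every enforceable $Q$ satisfies (3)–(5). This remains true if, after each stage, Agent 2 can send Agent 1 an arbitrary message over a free noiseless link.*

*(b) If the family is regular, every $Q$ satisfying (4), (5) and $I_Q(X_0;X_2)\le\underline C(Q)$ is enforceable without such a link.*

*(c) If, in (b), inequality (4) is strict, and (5) is strict whenever $Q(a)>0$ and $d(a)<1$, then $Q$ is strongly enforceable.*

*Proof.* See Sections V and VI. ∎

Condition (3) is what the information constraint of [1, Theorem 1] becomes under (1), after optimizing over Agent 1's action. If all the $W_a$ coincide, every $d$ simulates every action. Then (5) is ordinary obedience, and we recover the constraints of [4]. At the other extreme, if each action is simulated only by itself, (5) is void. Under the hypotheses of Theorem 1, selfishness then costs only individual rationality (4).

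## III. Application: Band Selection

Agent 2 is a transmitter that uses band 1, uses band 2, or stays silent ($x_2=0$). The state is uniform on $\{1,2\}$ and names the usable band. Agent 1 suffers from any transmission:
$$\omega_2=\mathbb 1\{x_2=x_0\},\qquad\omega_1=\mathbb 1\{x_2=0\}.$$
Silence is strictly dominated by choosing a band at random. That choice earns $1/2$, so Agent 1 cannot earn more than $1/2$ against a best response. If the three channels coincide, (5) forces $Q(0)=0$.

Now let
$$W_0=\mathrm{BSC}(0.1),\qquad W_1=\mathrm{BEC}(0.3),\qquad W_2=\mathrm{BEC}(0.35).$$
$\mathrm{BEC}(e)$ is less noisy than $\mathrm{BSC}(p)$ when $e\le4p(1-p)$ [12, Ch. 5]. Thus silence is also the noisiest action, and ordinary wiretap coding cannot reward it.

The uniform input achieves all three capacities, and they are distinct, so Theorem 1 applies. The least error probabilities in guessing a uniform input are $0.1$, $0.15$ and $0.175$. Hence action $0$ is simulated only by itself.

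Let $Q_\alpha$ prescribe silence with probability $\alpha$, independently of the state, and $X_2=X_0$ otherwise. It satisfies (5), and it satisfies (4) when $\alpha\le1/2$. At $\alpha=1/2$, condition (3) reads $0.5\le0.602\ldots$. So $Q_{1/2}$ is enforceable, and $Q_\alpha$ is strongly enforceable for $\alpha$ slightly below $1/2$. Agent 1's optimal payoff against an exactly optimizing Agent 2 therefore tends to $1/2$, however ties are broken.

## IV. Related Results on the Assumptions

**Proposition 1 (Regularity is needed).** *In Section III, improve $W_2$ to $\mathrm{BEC}(0.3)$. Then $Q_{1/2}$ still satisfies (3)–(5), but it is not enforceable.*

**Proposition 2 (State-independence is needed).** *There is an instance of Theorem 1 with an enforceable $Q$ that ceases to be enforceable when $X_{0,t}$ is appended to the output $Y_t$.*

*Proofs.* See Appendix B. ∎

**Remark 1.** We do not characterize enforceability outside (1), for irregular families, or in the range $\underline C(Q)<I_Q(X_0;X_2)\le\overline C(Q)$.

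## V. Proof of Theorem 2(a)

Fix $\sigma,\tau$ as in Definition 1, with or without the return link. Let $Z$ be an independent uniform stage. Since the states are i.i.d. and $X_2^T$ is a function of $(Y^T,\Xi)$,
$$
\begin{aligned}
T\,I(X_{0,Z};X_{2,Z})&\le\sum_t I(X_{0,t};X_{2,t})\le I(X_0^T;Y^T|\Xi)\\
&\le\sum_tI(X_{1,t};Y_t|Y^{t-1},\Xi)\le\sum_t\mathbb E[C_{X_{2,t}}].
\end{aligned}
$$
Letting $\epsilon\to0$ gives (3). Constant deviations give (4).

For (5), fix $a$ and $d\in\mathcal D_a$. Agent 2 runs an internal copy of $\tau$, and follows it except when it asks for $a$. In that case Agent 2 draws $b\sim d$, plays $b$, and passes the output through $\Phi_b$ before handing it to the copy. Any return messages are those of the copy.

The joint law of the states, Agent 1's actions and the copy's history is unchanged. The average gain is therefore the right side of (5) minus the left side, evaluated at the law of $(X_{0,Z},X_{2,Z})$. This gain is at most $\epsilon$, and (5) follows. ∎

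## VI. Proof of Theorem 2(b) and (c)

### A. Preliminaries

If $\underline C(Q)=0$, then $X_0$ and $X_2$ are independent under $Q$. By (4), every action used is optimal under $\rho_0$, so a constant input enforces $Q$. Case (c) cannot occur.

Otherwise, let $P^*$ attain $\underline C(Q)$, and fix an action $a_+$ with $I_+=I(P^*,W_{a_+})>0$. Write $I_Q=I_Q(X_0;X_2)$. For $a$ with $Q(a)>0$, define
$$u(a,b)=\mathbb E_Q[\omega_2(X_0,b)\,|\,X_2=a]+\gamma\mathbb 1\{b\ne a\},\qquad u^*=\sum_aQ(a)u(a,a).$$
Take $\gamma=0$ for (b). For (c), take $\gamma>0$ small, checking (5) at the vertices of each $\mathcal D_a$. In both cases,
$$\sum_aQ(a)u(a,b)\le u^*\ \ \text{for all }b,\qquad \sum_bd(b)u(a,b)\le u(a,a)\ \ \text{for all }d\in\mathcal D_a.\tag{6}$$
If $\mathcal N\neq\emptyset$, regularity and (6) give
$$\sum_aQ(a)\max_{b\in\mathcal N}u(a,b)\le u^*.\tag{7}$$
This is the only use of regularity.

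**Lemma 1 (Scores).** *Let $X_1$ be uniform. For each $a$ with $Q(a)>0$ there is $s_a:\mathcal X_1\times\mathcal Y\to\mathbb R$ such that, with $\mu_{a,b}(z)=\max_y\mathbb E[s_a(X_1,y)|Y_b=z]$,*
$$\mathbb E[s_a(X_1,Y_a)]=0,\qquad \mathbb E[\mu_{a,b}(Y_b)]\le u(a,a)-u(a,b)\ \ \text{for all }b.$$

*Proof.* See Appendix A. ∎

Identify $\mathcal X_2$ with $\{1,\dots,h\}$. For each $\theta\in\mathcal X_2$ we choose a law $P_\theta$ of $(V,X_1)$, with $V$ in a common finite alphabet $\mathcal V$. Write $H_\theta(b)=H(V|Y_b)$ under $P_\theta$, and let $c_\theta$ minimize $H_\theta$. For $\theta\notin\mathcal N$ we can, and do, choose $P_\theta$ so that $H_\theta(\theta)>H_\theta(c_\theta)$. The other $P_\theta$ are arbitrary. Put
$$\Delta_\theta(b)=H_\theta(b)-H_\theta(c_\theta),\qquad \Delta(b)=\frac1h\sum_\theta\Delta_\theta(b),\qquad H^*=\frac1h\sum_\theta H_\theta(c_\theta).$$
Then $0\le\Delta_\theta\le\Lambda:=\log|\mathcal V|$, and there is $\beta>0$ with $\Delta(b)\ge\beta$ for all $b\notin\mathcal N$.

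For a function $f$, write $\|f\|=\max(1,\max|f|)$. The parameters are chosen in the following order.

1. Fix $\eta\in(0,1)$, and set $K=\lceil1/\eta\rceil+3$ and $\delta=\beta\eta/(5\|u\|)$.
2. Choose an integer $q$ so large that
$$\|s\|K/q\le\eta/2,\qquad \Lambda K/q\le\delta/3,\qquad (K/q)\log|\mathcal X_1|\le\eta I_+/4.\tag{8}$$
3. Choose a large integer $N$.
4. Let $n\to\infty$, and put $m=\lceil n^{1/3}\rceil$.

A quantity is *negligible* if it is at most $c/N+o(1)$, uniformly over Agent 2's strategies. Here $c$ does not depend on $N$ or $n$, and $o(1)$ refers to $n\to\infty$ with $N$ fixed. Constants in $O(\eta)$ depend on none of these parameters.

We use the leftover hash lemma [13] in the following form. Suppose $\Pr[-\log P_V(V)<L]\le\xi$, and let $f$ be an independent two-universal hash function into a set of size $S$. Then $(f,f(V))$ is within
$$\xi+\tfrac12\sqrt{S\,2^{-L}}\tag{9}$$
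in total variation of $f$ paired with an independent uniform variable. This is the usual bound applied to the part of $P_V$ with masses at most $2^{-L}$.

### B. Agent 1's strategy

There are $K$ blocks of $n$ stages, indexed within a block by $\mathbb Z_n$. Each block is followed by a gap of $2\lceil\eta n/2\rceil$ stages. Below, $n$ must be a multiple of a constant. For given $T$ we take the largest admissible $n$, which leaves a bounded number of stages unused.

*Recommendations.* By the covering lemma [12], there are maps $\varphi$ from $\mathcal X_0^n$ to sequences of actions in the support of $Q$ such that:

- $\varphi$ takes at most $2^{n(I_Q+o(1))}$ values;
- each value has type within $o(1)$ of the second marginal of $Q$;
- the joint type of $(X_0^n,\varphi(X_0^n))$ tends to $Q$ in probability.

Block $k$ has a cyclic shift $\kappa_k\in\mathbb Z_n$, defined below and independent of the states. If $X_{0,t}^{(k)}$ are the states of block $k\geq2$, set
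$$\tilde X^{(k)}_t=X^{(k)}_{0,t+\kappa_k},\qquad M_k=\varphi(\tilde X^{(k)}).$$
Let $M_1$ be a fixed value of $\varphi$. The recommendation at stage $t$ of block $k$ is $A_t=M_{k,t-\kappa_k}$.

During block $k<K$ and the first half of its gap, Agent 1 sends a channel codeword for $M_{k+1}$, except at the marked stages described below. In block $K$ and its gap, it sends a constant.

*Labels.* Consider all pairs $g=(j,k)$ with $1\le j<k\le K-1$. A *report* is an element $r$ of $\mathcal R=\mathcal Y^{2N}$. For each $(g,r)$, fix a function $\lambda_{g,r}:\mathbb Z_n\to\{1,\dots,qh\}$ so that, for uniform $t$, all the $\lambda_{g,r}(t)$ are independent and uniform. Distinct base-$qh$ digits of $t$ do this when a suitable power of $qh$ divides $n$. The set
$$S_{g,r}=\{t:\lambda_{g,r}(t)\le h\}$$
has $n/q$ elements.

*Marks.* Each stage of a block independently and privately receives at most one mark. For every $g=(j,k)$:

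- A stage of block $j$ is marked *audit $g$* with probability $N/n$. Agent 1 then sends a fresh uniform input.
- For every $r$, a stage $t\in S_{g,r}$ of block $k$ is marked *lock $(g,r)$* with probability $qm/n$. Agent 1 then draws a fresh pair $(V_t,X_{1,t})\sim P_{\lambda_{g,r}(t)}$ and sends $X_{1,t}$.

We call these fresh draws *test symbols*. On average an audit has $N$ marks and a lock has $m$. Only the first $2N$, respectively $2m$, are used and announced. By Chebyshev's inequality, the probability of any overflow is negligible. Let $\mathbf V_{g,r}\in\mathcal V^{2m}$ be the list of the $V_t$ of lock $(g,r)$, padded with a fixed symbol.

If $t_1<t_2<\cdots$ are the stages of audit $g$, a report $r$ *passes* when
$$\sum_i s_{A_{t_i}}(X_{1,t_i},r_i)\ge-\eta N.\tag{10}$$

*Keys.* Define abelian groups backwards by $\mathcal G_{K-1}=\mathbb Z_n$ and $\mathcal G_k=\mathbb Z_n\times\mathcal G_{k+1}^{\,k|\mathcal R|}$. Their sizes are polynomial in $n$. Draw independent uniform shares $\Psi_{(j,k)}\in\mathcal G_k$, and put
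$$(\kappa_{k+1},\Pi_{k+1})=\sum_{j<k}\Psi_{(j,k)},\qquad 2\le k\le K-1.\tag{11}$$
For $k<K$, the array $\Pi_k$ holds one pad $\Pi_{g,r}\in\mathcal G_k$ for each $g=(j,k)$ and each $r$. The array $\Pi_K$ is empty. Set $\kappa_1=\kappa_2=0$ and $\Pi_2=0$.

For each lock $(g,r)$ with $g=(j,k)$, draw an independent hash function
$$(F_{g,r},G_{g,r}):\mathcal V^{2m}\to\mathbb Z_2^{\lceil m(H^*+\delta)\rceil}\times\mathcal G_k$$
of the form $\mathbf v\mapsto\sum_i\zeta_{i,v_i}$, where the $\zeta_{i,v}$ are independent and uniform in the target group. Its values at distinct points are pairwise independent and uniform, and it is described by $O(m^2)$ bits.

*Announcements.* In the second half of gap $k<K$, Agent 1 announces the marks of block $k$. For each $g=(j,k)$ and each $r$, it also announces the hash function, the value $F_{g,r}(\mathbf V_{g,r})$, and
$$E_{g,r}=\Psi_g\,\mathbb 1\{r\text{ passes audit }g\}+G_{g,r}(\mathbf V_{g,r})+\Pi_{g,r}.\tag{12}$$
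This takes $O(n^{2/3})$ bits. They are sent with a fixed code for $W_{a_+}$ whose maximal error probability vanishes.

The following two facts hold whatever Agent 2 does. We write $b_t$ for its action.

**Lemma 2.** *(i) Fix an audit or a lock, with marking probabilities $p_t$ and expected number of marks $\nu\in\{N,m\}$. Let $f_t$ be a uniformly bounded function of $(A_t,b_t,Y_t)$ and the test symbol of stage $t$. For fixed $c>0$, with probability $1-O(1/\nu)$,*
$$\Big|\sum_{t\text{ marked}}f_t-\sum_tp_t\,\mathbb E[f_t\,|\,A_t,b_t,\ t\text{ marked}]\Big|\le c\nu .$$

*(ii) Fix $g=(j,k)$, and consider either the test symbols of audit $g$ or those of all the locks of $g$. Condition on the messages $M_l$, on any shares and hash functions, and on all marks, actions of Agent 2, outputs and other test symbols up to the end of block $k$. The symbols considered are then independent, and each has its single-letter posterior given $(b_t,Y_t)$.*

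*Proof.* (i) The mark and test symbol of a stage are independent of the past, of $A_t$ and of $b_t$. The difference is therefore a martingale with second moment at most $\nu\sup_t\|f_t\|^2$. Apply Chebyshev's inequality.

(ii) No announcement before gap $k$ involves these symbols. They enter the joint probability only through their own laws and the factors $W_{b_t}(Y_t|X_{1,t})$. ∎

### C. The obedient strategy

At the start of block $k$, Agent 2 is meant to know $M_k,\kappa_k,\Pi_k$ and the earlier marks. For each $g=(j,k)$, it forms the report $r_g$ from its outputs at the stages of audit $g$, padded to length $2N$.

If stage $t$ lies in one of the sets $S_{g,r_g}$, it takes the first such $g$ and plays $c_\theta$ with $\theta=\lambda_{g,r_g}(t)$. Otherwise it plays $A_t$. In gaps it plays $a_+$. After the gap it decodes the announcement, the lists $\mathbf V_{g,r_g}$, and $M_{k+1}$. If each $r_g$ passes, (12) and (11) then give $(\kappa_{k+1},\Pi_{k+1})$.

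To bound the probability of a first error, we may supply Agent 2 with the correct data at the start of each block. It then departs from $A_t$ on at most $Kn/q$ stages of the block. There are three remaining sources of error.

- *Audits.* By Lemma 1 and (8), the sum of conditional means in Lemma 2(i) for the score of $r_g$ is at least $-\eta N/2$. So $r_g$ fails with negligible probability.

- *Locks.* Since the labels are independent, at most a fraction $K/q$ of $S_{g,r_g}$ lies in the other sets being served. By Lemma 2(i) and (8), the posterior probability of the true $\mathbf V_{g,r_g}$ is at least $2^{-m(H^*+\delta/2)}$, with probability $1-o(1)$. At most $2^{m(H^*+\delta/2)}$ lists are this probable. The probability that a wrong one has the same $F$-value is at most $2^{-m\delta/2}$.

- *Messages.* Draw the channel codebooks i.i.d. from $P^*$. Agent 2 discards the marked stages and knows which channel it used at the others. These choices do not depend on the codebooks. Absent overflow, their mutual informations sum to at least
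$$n\big(\underline C(Q)-(K/q)\log|\mathcal X_1|+\eta I_+/2-o(1)\big)\ge n\big(I_Q+\eta I_+/4-o(1)\big).$$
Threshold decoding therefore has vanishing average error probability. Fix codebooks with this property.

Call the resulting strategies $\sigma,\tau$. The first block, the gaps and the departures occupy a fraction $O(\eta)$ of the time. For $N$ and then $n$ large, (2) holds with $\epsilon=O(\eta)$, and
$$\overline\omega_2(\sigma,\tau)\ge u^*-O(\eta).\tag{13}$$

### D. Arbitrary strategies

Fix any strategy $\tau'$. By averaging, we may take it to be deterministic. For block $k$, put $U_k=\frac1n\sum_tu(A_t,b_t)$, and call the block *greedy* if $U_k>u^*+3\eta$. We show that after two greedy blocks, Agent 2 loses the recommendations for good.

*Step 1: Removing the states.* The shifted blocks $\tilde X^{(k)}$ are i.i.d. and independent of Agent 1's private randomness, including the shifts. The play depends on $\tilde X^{(k)}$ only through $M_k$. For $k\ge2$ and $Z$ uniform on $\mathbb Z_n$,
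$$I_Q+o(1)\ge\frac1nH(M_k)\ge I(\tilde X_Z^{(k)};M_k,Z)=I(\tilde X_Z^{(k)};M_{k,Z})+I(\tilde X_Z^{(k)};M_k,Z|M_{k,Z}).$$
The first term on the right tends to $I_Q$, so the second tends to $0$.

By Pinsker's inequality, the law of $X_{0,t}^{(k)}$ given the messages, Agent 1's randomness and the whole play is within $o(1)$ of $Q(\cdot|A_t)$, in expectation and on average over $t$. Hence
$$\mathbb E\Big[\frac1n\sum_t\big(\omega_2(X^{(k)}_{0,t},b_t)+\gamma\mathbb 1\{b_t\ne A_t\}\big)\Big]=\mathbb E[U_k]+o(1).\tag{14}$$
From now on we discard the states and condition on all the messages $M_k$. This does not change the law of Agent 1's private randomness. In Steps 2–5, fix $g=(j,k)$.

*Step 2: A greedy block opens few locks.* Let $f$ be the fraction of actions in block $k$ that lie outside $\mathcal N$. If $\mathcal N$ is empty, then $f=1$. Otherwise (7) gives $U_k\le u^*+2\|u\|f+o(1)$. So for large $n$, a greedy block has $f\ge\eta/\|u\|$, and
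$$D:=\frac1n\sum_t\Delta(b_t)\ge5\delta.$$
Define
$$D_r=\frac qn\sum_{t\in S_{g,r}}\Delta_{\lambda_{g,r}(t)}(b_t),$$
and call $r$ *open* if $D_r<4\delta$.

Put $e_{r,\theta}(t)=\mathbb 1\{\lambda_{g,r}(t)=\theta\}-1/(qh)$, and use the inner product given by the uniform law on $\mathbb Z_n$. Then
$$D_r-D=q\sum_\theta\langle e_{r,\theta},\Delta_\theta(b_\cdot)\rangle .$$
For fixed $\theta$, the functions $e_{r,\theta}$, $r\in\mathcal R$, are orthogonal, with squared norms at most $1/(qh)$. The Cauchy–Schwarz and Bessel inequalities give
$$\sum_r(D_r-D)^2\le q^2h\sum_\theta\sum_r\langle e_{r,\theta},\Delta_\theta(b_\cdot)\rangle^2\le qh\Lambda^2 .$$
So if block $k$ is greedy, at most $qh\Lambda^2/\delta^2$ reports are open. This bound holds for every action sequence and does not depend on $N$.

*Step 3: Open reports fail the audit of a greedy block.* If block $j$ is greedy, then in that block
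$$\frac1n\sum_t\big(u(A_t,A_t)-u(A_t,b_t)\big)\le-3\eta+o(1).$$
By Lemmas 1 and 2(i), outside an event of negligible probability, this implies that audit $g$ does not overflow and
$$\sum_i\mu_{A_{t_i},b_{t_i}}(Y_{t_i})\le-2\eta N.\tag{15}$$

Condition as in Lemma 2(ii) for audit $g$, including on all shares. This determines the open reports, whether (15) holds, and whether blocks $j$ and $k$ are greedy. Under (15), the score of any fixed report is a sum of at most $2N$ independent bounded terms with total mean at most $-2\eta N$. It satisfies (10) with probability $O(1/N)$.

Take a union bound over the open reports, using Step 2. The event that blocks $j$ and $k$ are both greedy and some open report passes has negligible probability.

*Step 4: The next key stays hidden.* Let $\mathcal H$ consist of:

- the marks, actions of Agent 2 and outputs up to the end of block $k$;
- the test symbols up to that time, except those of the locks of $g$;
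- the shares and hash functions of all pairs $(j',k')\ne g$ with $k'\le k$.

Then $\mathcal H$ determines which reports are open, which pass, and which of the first $k$ blocks are greedy. By Lemma 2(ii), given $\mathcal H$, the lists $\mathbf V_{g,r}$ are independent of one another. They are also independent of the hash functions of $g$ and of $\Psi_g$, which have not yet been used and retain their original joint law.

Absent overflow, $-\log P(\mathbf V_{g,r}|\mathcal H)$ is the sum of the terms $-\log P_{\lambda_{g,r}(t)}(V_t|Y_t,b_t)$ over the stages of the lock. The corresponding sum of conditional means in Lemma 2(i) is
$$\frac{qm}n\sum_{t\in S_{g,r}}H_{\lambda_{g,r}(t)}(b_t)=m(H^*+D_r).$$
Consequently
$$\xi_r:=\Pr\big[-\log P(\mathbf V_{g,r}|\mathcal H)<m(H^*+3\delta)\,\big|\,\mathcal H\big]$$
satisfies $\mathbb E[\xi_r\mathbb 1\{r\text{ is not open}\}]=o(1)$.

Since $\log|\mathcal G_k|=o(m)$, bound (9) applies with $L=m(H^*+3\delta)$. Given $\mathcal H$, the pair $(F_{g,r}(\mathbf V_{g,r}),G_{g,r}(\mathbf V_{g,r}))$ can be replaced by an independent uniform pair at a cost of $\xi_r+o(1)$ in total variation. After this replacement for every passing $r$, announcement $k$ is independent of $\Psi_g$, because the other entries (12) do not involve $\Psi_g$.

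Let $\mathcal B_g$ be the event that $j$ and $k$ are the first two greedy blocks, and let $\mathcal H^+$ be $\mathcal H$ together with announcement $k$. On $\mathcal B_g$, Step 3 shows that no passing report is open, except with negligible probability. As $|\mathcal R|$ does not depend on $n$, the total replacement cost is negligible in expectation. The other shares in (11) are determined by $\mathcal H$. Therefore
$$\mathbb E\Big[\mathbb 1_{\mathcal B_g}\,\big\|P_{\kappa_{k+1}\Pi_{k+1}|\mathcal H^+}-\mathrm{Unif}(\mathcal G_k)\big\|_{\mathrm{TV}}\Big]\quad\text{is negligible.}\tag{16}$$

*Step 5: All later keys stay hidden.* The remaining play is generated from $\mathcal H^+$, the pair $(\kappa_{k+1},\Pi_{k+1})$, and fresh randomness. By (16), at negligible cost we may take this pair to be uniform given $\mathcal H^+$ on $\mathcal B_g$.

The pairs $(\kappa_l,\Pi_l)$, $l>k$, are then independent and uniform. They are also independent of the shares $\Psi_{(j',l)}$ with $j'\ge2$ and $l>k$. We regard $\Psi_{(1,l)}$ as determined by (11).

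For $k<l<K$, the array of entries (12) announced in gap $l$ equals $\Pi_l$ plus a term that involves no pad other than $\Pi_{l+1}$. With all other variables fixed, the map from these pads to these arrays is triangular, hence a bijection. The arrays are thus uniform and independent of the shifts, marks, test symbols and hash functions.

Nothing else that Agent 1 sends involves $\kappa_l$ for $l>k$. So Agent 2's actions are independent of these shifts, given $\mathcal H^+$. In block $l>k$, the recommendation $A_t=M_{l,t-\kappa_l}$ is then independent of $b_t$ and distributed as the type of $M_l$. By the first inequality in (6),
$$\mathbb E[\mathbb 1_{\mathcal B_g}(U_l-u^*)]\quad\text{is at most a negligible quantity.}\tag{17}$$

*Step 6: Conclusion.* The events $\mathcal B_g$ are disjoint, and there are fewer than $K^2$ of them. If none occurs, at most two of the $K$ blocks are greedy. On $\mathcal B_{(j,k)}$, exactly two of the first $k$ blocks are greedy, and (17) covers the later ones. Up to a negligible term, therefore,
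$$\frac1K\sum_l\mathbb E[U_l]\le u^*+3\eta+\frac{4\|u\|}K .$$

Let $p(\tau')$ be the expected fraction of the stages of blocks $2,\dots,K$ at which $b_t\ne A_t$. By (14), for $N$ and then $n$ large,
$$\overline\omega_2(\sigma,\tau')+\gamma\,p(\tau')\le u^*+O(\eta)\quad\text{for every }\tau'.\tag{18}$$
Since $\eta$ is arbitrary, (13) and (18) prove (b).

In case (c), they show that every best response has $p(\tau')=O(\eta)/\gamma$. The joint type of states and recommendations in blocks $2,\dots,K$ tends to $Q$ whatever Agent 2 does. As $\gamma$ was fixed before $\eta$, this proves (c). ∎

## Appendix A: Proof of Lemma 1

For an action $b$ and a map $\psi:\mathcal Y\to\mathcal Y$, let $P_{b,\psi}$ be the law of $(X_1,\psi(Y_b))$. Consider the linear program
$$\max_{\pi\ge0}\ \sum_{b,\psi}\pi(b,\psi)\big(u(a,b)-u(a,a)\big)\quad\text{subject to}\quad\sum_{b,\psi}\pi(b,\psi)P_{b,\psi}=P_{a,\mathrm{id}} .$$
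Any feasible $\pi$ has total mass one, and its marginal on actions lies in $\mathcal D_a$. By (6) the value is at most $0$, and the point mass at $(a,\mathrm{id})$ attains $0$.

Let $-s_a$ be an optimal dual solution. Strong duality gives $\mathbb E[s_a(X_1,Y_a)]=0$. Dual feasibility gives
$$\mathbb E[s_a(X_1,\psi(Y_b))]\le u(a,a)-u(a,b)\quad\text{for all }b,\psi.$$
Maximizing over $\psi$ proves the lemma. ∎

## Appendix B: Proofs of Propositions 1 and 2

Both proofs use the fact that the optimal guess of $X$ from $R$ errs with probability at most $H(X|R)/2$ [14]. Here $o(1)$ refers to $\epsilon\to0$ in Definition 1.

*Proposition 1.* Conditions (3)–(5) hold as in Section III. Suppose $\sigma,\tau$ satisfy (2) for $Q_{1/2}$. Let $Y'_i$ be outputs of $\mathrm{BEC}(0.3)$ on the same inputs, with independent noise. This channel is less noisy than all three channels. Given $(\Xi,Y^{i-1},Y'_{i+1},\dots,Y'_{t-1})$, the action at stage $i$ is fixed. Hence, for $i<t$,
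$$I(X_{0,t};\Xi,Y^{i},Y'_{i+1},\dots,Y'_{t-1})\le I(X_{0,t};\Xi,Y^{i-1},Y'_{i},\dots,Y'_{t-1}).$$
Applying this for $i=t-1,\dots,1$ gives
$$I(X_{0,t};Y'_1,\dots,Y'_{t-1})\ge I(X_{0,t};X_{2,t}).$$
The right side averages at least $1/2-o(1)$.

Agent 2 receives the outputs $Y'$ whichever band it uses. By always transmitting in its best guess of the usable band, it earns at least $3/4-o(1)$, whereas $\tau$ earns $1/2+o(1)$. ∎

*Proposition 2.* Let $X_0$ be uniform on three values. Agent 2 chooses a guess $\hat x$ and a bit $p$, and receives $\mathbb 1\{\hat x=x_0\}-0.6p$. Agent 1 sends $(x',x'')$, with $x'$ ternary and $x''$ binary. The output is $x'$ if $p=0$, and $(x',x'')$ if $p=1$.

The family is regular, and the uniform input achieves every capacity. Let $Q$ prescribe $\hat x=X_0$ and $p=1$. Then (3) reads $\log3\le\log6$, and (4) reads $0.4\ge1/3$. Condition (5) holds because only mixtures of actions with $p=1$ can simulate such an action. So $Q$ is enforceable.

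Now append the state to the output, and suppose $\sigma,\tau$ satisfy (2). Put $R_t=(\Xi,X_0^{t-1},X'_1,\dots,X'_{t-1})$ and $\mathbf X''=(X''_1,\dots,X''_T)$. The guess made by $\tau$ is a function of $(R_t,\mathbf X'')$, so Fano's inequality gives
$$\frac1T\sum_tH(X_{0,t}|R_t,\mathbf X'')=o(1).$$
By the chain rule,
$$\sum_tI(X_{0,t};\mathbf X''|R_t)\le\sum_tI(X_{0,t},X'_t;\mathbf X''|R_t)\le H(\mathbf X'')\le T.$$
Thus $H(X_{0,t}|R_t)$ averages at most $1+o(1)$. An agent that always chooses $p=0$ still observes $R_t$, and can earn at least $1/2-o(1)$. This exceeds the payoff $0.4+o(1)$ of $\tau$. ∎
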